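# TWO DIVERGENCES, ONE STUDENT: HOW SMALL BOTH DISTILLATION CACHES CAN BE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A student with a frozen affine head can be distilled under forward KL from a cache no wider than its hidden state, yet under reverse KL it may need a coordinate for almost every token. A mixture head has the opposite costs. We ask whether any student, of any architecture, is cheap in both directions, and we determine every attainable pair of cache sizes. Suppose the student's prediction has $d$ degrees of freedom and no two of its $V$ tokens are tied. Then minimum sizes $k_{\mathrm F},k_{\mathrm R}\in[d,V-1]$ occur together exactly when

$$V\le d-1+\binom{k_{\mathrm F}+k_{\mathrm R}-2d+2}{k_{\mathrm F}-d+1}.$$

The bound covers all continuous caches, and a softplus layer under a frozen integer head attains it. Both caches can therefore have about $d+\frac12\log_2V$ coordinates. Such students are exceptional. An analytic student with no integer relation among its logits has $k_{\mathrm F}+k_{\mathrm R}\ge V-1+d$, every division of this total is attained, and a cache serving both divergences needs $V-1$ coordinates.

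## 1 SUPERVISION IN BOTH DIRECTIONS

An offline distillation cache is written for a particular loss. Anonymous (2026) calls a cache *training-sufficient* if it determines the student's gradient at every allowed parameter value, and shows that the required size depends sharply on the direction of the divergence. With a frozen affine head, forward KL needs at most the student's width. If the same student can move its logits along a generic line segment, a linear cache for reverse KL needs $V-1$ coordinates. That comparison holds the student fixed. Here we let it vary: which pairs of forward and reverse cache sizes can a student have?

The two losses suggest a conflict. For a target $q$ and a prediction $p_\theta$, with $H$ the entropy,

$$\mathrm{KL}(q\,\|\,p_\theta)=-q^\top\log p_\theta-H(q),\qquad \mathrm{KL}(p_\theta\,\|\,q)=-p_\theta^\top\log q-H(p_\theta).\tag{1}$$

The forward cache is small when the student's logits span few dimensions, and the reverse cache is small when its probabilities do. An affine head has the first property, and a mixture of a few fixed distributions has the second. To have both, a family of vectors must stay low-dimensional after entrywise exponentiation. A line segment cannot do this, because exponentials with distinct rates are linearly independent. Some curves can.

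Earlier work covers the edges of the question. Besides Anonymous (2026), compression for a frozen head under cross-entropy is studied in ADAPTIVE (2026), and logit rank is the subject of the softmax bottleneck (Yang et al., 2018). Teacher-state caches serve every divergence, but represent only the targets one teacher can emit (Pai et al., 2026; Khanbayov & Kurban, 2026). The closest geometric results classify the models that are both an exponential family and a mixture family (Nagaoka, 2017; Ohara & Ishi, 2017). In our terms they settle the case $k_{\mathrm F}=k_{\mathrm R}=d$, and one of our lemmas adapts Nagaoka's argument. Linear relations among multiplicatively dependent functions also arise in unit equations over function fields (Bombieri et al., 2001; Evertse & Zannier, 2004). That work bounds a different count, using Wronskians and rational exponents. We need arbitrary real exponents, and we argue through limits at infinity, an idea borrowed from logarithmic limit sets (Bergman, 1971). Our result on generic students uses a theorem of Ax (1971).

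We characterize the attainable sizes, construct a student for each attainable pair, and find the sharp trade-off for generic students. The characterization, Theorem 2, is the main result. All proofs are in Appendix A.

## 2 ATTAINABLE CACHE SIZES

### 2.1 TWO CACHES AND THE RANK OF A STUDENT

Fix a prefix. A *student* is a $C^1$ map $\theta\mapsto z_\theta\in\mathbb R^V$ on a connected open parameter set $\Theta$, with prediction $p_\theta=\mathrm{softmax}(z_\theta)$. Targets range over all strictly positive distributions. A *cache* is a continuous map from targets to $\mathbb R^k$. It is training-sufficient for a loss if targets with the same cache have the same gradient field on $\Theta$. Let $k_{\mathrm F}$ and $k_{\mathrm R}$ be the least such $k$ for the first and second loss in Eq. (1).

With $P=\mathrm{Id}-\mathbf 1\mathbf 1^\top/V$, the two reachable spaces of Anonymous (2026) are

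$$\mathcal V=\mathrm{span}\{P(z_\theta-z_{\theta'})\},\qquad \mathcal U=\mathrm{span}\{p_\theta-p_{\theta'}\}.$$

The criteria of that paper extend directly to continuous caches.

**Proposition 1 (The two minimum sizes).** *We have $k_{\mathrm F}=\dim\mathcal V$ and $k_{\mathrm R}=\dim\mathcal U$. The minima are attained by $B^\top q$ and $C^\top\log q$, where the columns of $B$ and $C$ are bases of $\mathcal V$ and $\mathcal U$.*

The *rank* of the student is

$$d=\max_\theta\ \mathrm{rank}\,PJ_z(\theta),$$

where $J_z$ is the logit Jacobian. It counts the directions in which the prediction can move from one parameter point.

A student is *untied* if no difference $z_i-z_j$ with $i\ne j$ is constant on a nonempty open set. For real-analytic students this costs no generality. Tokens tied on an open set are then tied everywhere, and keeping one token from each class changes none of $d,k_{\mathrm F},k_{\mathrm R}$.

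### 2.2 A CRITERION OVER ALL STUDENTS

**Theorem 2 (The attainable region).** *Let $V\ge2$.*

1. *Every untied student satisfies $1\le d\le\min(k_{\mathrm F},k_{\mathrm R})$, $\max(k_{\mathrm F},k_{\mathrm R})\le V-1$, and*

$$V\le d-1+\binom{k_{\mathrm F}+k_{\mathrm R}-2d+2}{k_{\mathrm F}-d+1}.\tag{2}$$

2. *Every integer quadruple $(V,d,k_{\mathrm F},k_{\mathrm R})$ satisfying these conditions is realized by an untied real-analytic student with a frozen linear head.*

If either cache has only $d$ coordinates, Eq. (2) forces the other to have $V-1$. One extra coordinate on the small side permits about $d+\sqrt{2(V-d)}$ on the other. The least possible value of $\max(k_{\mathrm F},k_{\mathrm R})$ is

$$d+\tfrac12\log_2(V-d+1)+O(\log\log V).$$

The binomial coefficient comes from splitting the vocabulary. The student's predictions lie in both a linear space and an exponential family. Once complex phases are allowed, the maximum principle lets us follow this intersection to a limit at which some tokens vanish. The surviving tokens have lost a logit dimension, and the vanishing tokens have lost a probability dimension. Counting the two groups gives Pascal's rule.

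Keeping track of $d$ takes two further steps. Without $d$, the argument needs no smoothness and gives a statement about arbitrary functions.

**Proposition 3 (Linear and logarithmic dimension).** *Let $f_1,\dots,f_V$ be positive functions on any set, such that each ratio $f_i/f_j$ with $i\neq j$ takes infinitely many values. Suppose they span $m+1$ dimensions, and the functions $\log(f_i/f_1)$ span $r$ dimensions modulo constants. Then $V\le\binom{r+m}{m}$.*

Taking the set to be all pairs of a parameter and a prefix, this also bounds cache bases shared across a corpus.

### 2.3 THE SOFTPLUS STUDENT

Take one parameter $\theta$ and $r$ hidden units

$$h_j=\mathrm{softplus}(\theta+\log j)=\log(1+je^\theta),\qquad j=1,\dots,r.$$

Give the frozen head one row for each $n\in\mathbb Z_{\ge0}^r$ with $\sum_jn_j\le m$. Writing $t=e^\theta$,

$$z_n=\sum_{j=1}^rn_jh_j,\qquad e^{z_n}=\prod_{j=1}^r(1+jt)^{n_j}.\tag{3}$$

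The logits are combinations of $r$ functions, and their exponentials are polynomials in $t$ of degree at most $m$. This gives $\binom{r+m}{m}$ untied tokens with $k_{\mathrm F}=r$ and $k_{\mathrm R}=m$. For example, 184,756 tokens can be served exactly by ten numbers per divergence.

Adding $d-1$ tokens with free logits gives equality in Eq. (2). A fixed bias changes neither cache size, so the student can start from any positive distribution. The $V-1$ bound of Anonymous (2026) does not apply, because the hidden state $(h_1,\dots,h_r)$ follows a curve containing no segment when $r\ge2$.

In this example a single parameter moves most of the vocabulary. That is not necessary for a saving. For each fixed $d$, Appendix A.5 gives students with both caches polylogarithmic in $V$ in which the logit differences of *any* $d+1$ tokens can be moved independently.

## 3 GENERIC STUDENTS

The logits in Eq. (3) satisfy many integer relations. For analytic students, such relations are necessary for both caches to be small. Let $\mathcal T_\theta=\mathbb R\mathbf 1+\mathrm{col}\,J_z(\theta)$, and consider two conditions.

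- **(G1)** No nonzero integer vector $n$ with $\mathbf 1^\top n=0$ makes $n^\top z_\theta$ constant.
- **(G2)** For some $\theta$, the entrywise products of pairs of vectors in $\mathcal T_\theta$ span $\mathbb R^V$.

Condition (G1) holds whenever the Jacobian at one point avoids a set of measure zero. Condition (G2) is stable under perturbation of the Jacobian. It holds for a generic $\mathcal T_\theta$ of dimension $d+1$ when $V\le\binom{d+2}{2}$, since that many generic points of $\mathbb R^d$ admit quadratic interpolation.

**Theorem 4 (The generic trade-off).**

1. *A real-analytic student satisfying (G1) or (G2) has*

$$k_{\mathrm F}+k_{\mathrm R}\ge V-1+d.\tag{4}$$

2. *For such a student, a cache that is training-sufficient for both divergences needs $V-1$ coordinates.*
3. *Let $p$ be a positive distribution and $\mathcal T\ni\mathbf 1$ a subspace of dimension $d+1\ge2$. Suppose that $\mathcal T^\perp$ contains no nonzero integer vector, or that the pairwise products from $\mathcal T$ span $\mathbb R^V$. Then every integer pair $k_{\mathrm F},k_{\mathrm R}\ge d$ giving equality in Eq. (4) is realized by a real-analytic student of rank $d$ with $p_0=p$ and $\mathcal T_0=\mathcal T$.*

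Thus, with a generic first-order behaviour held fixed, the choice of architecture can move coordinates between the two caches one for one. It cannot lower their sum below $V-1+d$.

## 4 COST AND CHOICE OF LOSS

Table 1 evaluates both theorems at the vocabulary size of the Qwen3 students in Anonymous (2026), taking $d$ to be the smaller student's width. Here $\binom{d+2}{2}=525{,}825$, so (G2) is generic.

**Table 1: Least reverse cache for a given forward cache**, at $V=151{,}936$ and $d=1{,}024$.

| $k_{\mathrm F}$ | Least $k_{\mathrm R}$, all untied students | Least $k_{\mathrm R}$, analytic with (G1) or (G2) |
|---|---|---|
| 1,024 | 151,935 | 151,935 |
| 1,025 | 1,571 | 151,934 |
| 1,026 | 1,118 | 151,933 |
| 1,028 | 1,049 | 151,931 |
| 1,033 | 1,033 | 151,926 |

Storing both caches allows the divergence, or any weighting of the two, to be chosen after the teacher has been run. For the extremal student in the last row this takes at most 2,066 coordinates. For a generic student it takes as many as the full target.

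**Scope.** These results count real coordinates for exact gradients over all positive targets. They do not bound bits at finite tolerance, or caches restricted to one teacher's outputs.

The softplus student marks the limit of what is possible, and we do not propose it as a language model. A small reverse cache restricts confidence, because every student satisfies

$$\sum_i\sup_\theta p_{\theta,i}\le k_{\mathrm R}+1.\tag{5}$$

Small values of $k_{\mathrm R}$ therefore describe training domains in which few tokens can become dominant at the given prefix.

## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI model. It reports no experiments, and its proofs have not been machine-checked. Table 1 follows by evaluating Eqs. (2) and (4). External results are stated where they are used.

## A PROOFS AND CONSEQUENCES OF THE TRADE-OFF

Products $\odot$, quotients, exponentials, logarithms and absolute values of vectors are entrywise. For a nonempty token set $S$, the notation $|_S$ means projection onto those coordinates. A subscript $\mathbb C$ denotes complexification.

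### A.1 CACHE SIZES AS DIMENSIONS

*Proof of Proposition 1.* Two $C^1$ functions on $\Theta$ have equal gradient fields exactly when their difference is constant. By Eq. (1), targets $q,q'$ therefore have equal forward fields exactly when $q-q'\perp\mathcal V$. They have equal reverse fields exactly when $\log q-\log q'\perp\mathcal U$. These are the criteria of Anonymous (2026), and they show that the stated caches suffice.

Both spaces are orthogonal to $\mathbf 1$. The targets $\mathbf 1/V+v$, for small $v\in\mathcal V$, thus have pairwise different forward fields. The targets $\mathrm{softmax}(u)$, for $u\in\mathcal U$, have pairwise different reverse fields. A sufficient cache is continuous and injective on the corresponding family, so invariance of domain gives the lower bounds. □

From now on we use

$$\mathcal A=\mathcal V+\mathbb R\mathbf 1,\qquad \mathcal L=\mathrm{span}\{p_\theta\}=\mathcal U+\mathbb Rp_{\theta_0},$$

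which have dimensions $k_{\mathrm F}+1$ and $k_{\mathrm R}+1$. Differentiating $z_\theta-z_{\theta_0}+t\mathbf 1\in\mathcal A$ and $e^{z_\theta+t\mathbf 1}\in\mathcal L$ gives

$$\mathcal T_\theta\subseteq\mathcal A,\qquad p_\theta\odot\mathcal T_\theta\subseteq\mathcal L.\tag{6}$$

Hence $d\le k_{\mathrm F},k_{\mathrm R}\le V-1$. An untied student with at least two tokens has $d\ge1$. The student with logits $z_\theta|_S$ has the spaces $\mathcal A|_S$, $\mathcal L|_S$ and $\mathcal T_\theta|_S$.

For Eq. (5), take an Auerbach basis $x^{(0)},\dots,x^{(k_{\mathrm R})}$ of $(\mathcal L,\|\cdot\|_1)$, that is, a basis of unit vectors whose coordinate functionals have norm one. Then $p_{\theta,i}\le\sum_j|x_i^{(j)}|$ for every $\theta$. Summing over $i$ gives the claim.

### A.2 SPLITTING THE VOCABULARY AT INFINITY

We use two standard facts about complex analytic sets (Chirka, 1989, Chapter 1). A compact analytic subset of an open set in $\mathbb C^n$ is finite. Through every non-isolated point of an analytic set there is a nonconstant holomorphic disc contained in the set.

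**Lemma 5 (A limit with smaller support).** *Let $\mathcal B,\mathcal L\subseteq\mathbb R^V$ be subspaces with $\mathbf 1\in\mathcal B$. Put $\mathcal B^0=\mathcal B\cap\mathbf 1^\perp$, and let $p$ be a positive vector. Suppose infinitely many $u\in\mathcal B^0$ satisfy $p\odot e^u\in\mathcal L$. Then some nonzero $x\in\mathcal L$ has a support $I$ with $\dim\mathcal B|_I<\dim\mathcal B$.*

*Proof.* For $x\in(\mathbb C\setminus\{0\})^V$ write $\ell(x)=\log|x|-\log p$, and set

$$X=\{x\in\mathcal L_{\mathbb C}\cap(\mathbb C\setminus\{0\})^V:\ \ell(x)\in\mathcal B^0\}.$$

We first show that $\ell$ is unbounded on $X$. Suppose it is bounded. Then $X$ is compact, and the given real solutions accumulate at a solution $u_*$. Define

$$Z_x=\{u\in\mathcal B^0_{\mathbb C}:x\odot e^u\in\mathcal L_{\mathbb C}\},\qquad Y=\{x\in X:0\text{ is not isolated in }Z_x\}.$$

Each $Z_x$ is an analytic set, and $p\odot e^{u_*}\in Y$.

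The set $Y$ is closed in $X$. Indeed, if $x\in X\setminus Y$, some sphere about $0$ in $\mathcal B^0_{\mathbb C}$ misses $Z_x$. By compactness it also misses $Z_{x'}$ for all $x'$ near $x$. The part of $Z_{x'}$ inside the sphere is then a compact analytic set, hence finite. So $x'\notin Y$.

We can therefore choose $x\in Y$ of largest Euclidean norm. Take a nonconstant holomorphic disc $u(\zeta)\in Z_x$ with $u(0)=0$, and put $x(\zeta)=x\odot e^{u(\zeta)}$. Since $\mathrm{Re}\,u(\zeta)\in\mathcal B^0$, we have $x(\zeta)\in X$. Since $Z_{x(\zeta)}$ contains $u(\zeta')-u(\zeta)$ for every $\zeta'$, we also have $x(\zeta)\in Y$.

Expand the nonconstant map $x(\zeta)=\sum_kc_k\zeta^k$. The mean of $\|x(\zeta)\|^2$ on a small circle of radius $\rho$ is

$$\sum_k\|c_k\|^2\rho^{2k}>\|c_0\|^2=\|x\|^2.$$

This contradicts the choice of $x$.

Hence there are $x^{(n)}\in X$ with $\|\ell(x^{(n)})\|\to\infty$. Along a subsequence,

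$$\frac{x^{(n)}}{\|x^{(n)}\|}\to x^\infty\in\mathcal L_{\mathbb C}\setminus\{0\},\qquad \frac{\ell(x^{(n)})}{\|\ell(x^{(n)})\|}\to v\in\mathcal B^0\setminus\{0\}.$$

If $v_i<v_j$, then $|x_i^{(n)}|/|x_j^{(n)}|\to0$, so $x_i^\infty=0$. The nonzero vector $v-(\max_jv_j)\mathbf 1\in\mathcal B$ therefore vanishes on the support of $x^\infty$. A nonzero real or imaginary part of $x^\infty$ is the required vector. □

*Proof of Proposition 3.* We induct on $V$. The case $V=1$ is immediate. For $V\ge2$, let $p$ be one value of $f=(f_1,\dots,f_V)$. Let $\mathcal L$ be the span of all values of $f$, and let $\mathcal B$ be the span of $\mathbf 1$ and all values of $\log(f/p)$. These spaces have dimensions $m+1$ and $r+1$.

The vector $P\log(f/p)$ takes infinitely many values, so Lemma 5 gives a vector $x$ with support $I$. On $I$ the logarithmic dimension is at most $r-1$, so the complement $J$ is nonempty. Since $x|_J=0$, the linear dimension on $J$ is at most $m$. By induction,

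$$V=|I|+|J|\le\binom{r-1+m}{m}+\binom{r+m-1}{m-1}=\binom{r+m}{m}.\qquad\square$$

### A.3 ACCOUNTING FOR THE RANK

Call a student *regular* if $\dim\mathcal T_\theta|_S$ is independent of $\theta$ for every $S$. Every student becomes regular, with unchanged rank, on some ball. To find one, work in the open set where $\dim\mathcal T_\theta=d+1$ and choose a point maximizing $\sum_S\dim\mathcal T_\theta|_S$. Each summand is lower semicontinuous, so all of them are constant near that point.

For a regular student put $a=k_{\mathrm F}-d$ and $b=k_{\mathrm R}-d$. Let $d_S,a_S,b_S$ be the same quantities for its restriction to $S$. By Eq. (6),

$$a=\dim(\mathcal A/\mathcal T_\theta),\qquad b=\dim\big(\mathcal L/(p_\theta\odot\mathcal T_\theta)\big).$$

Projection onto $S$ maps each quotient space onto its counterpart. Therefore

$$d_S\le d,\qquad 0\le a_S\le a,\qquad 0\le b_S\le b.\tag{7}$$

Fix any $\theta_0$. By the constant rank theorem, the map $(\theta,t)\mapsto z_\theta-z_{\theta_0}+t\mathbf 1$ sends a neighbourhood of $(\theta_0,0)$ onto a $C^1$ manifold $M\subseteq\mathcal A$ of dimension $d+1$. Its tangent space at $0$ is $\mathcal T_{\theta_0}$, and $p_{\theta_0}\odot e^M\subseteq\mathcal L$.

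The first lemma makes the surviving tokens lose $d$ logit dimensions at once.

**Lemma 6 (A generic slice).** *For a regular student with $d\ge1$, some nonzero $x\in\mathcal L$ has a support $I$ with $\dim\mathcal A|_I\le a+1$.*

*Proof.* We have $\dim\mathcal A=a+d+1\ge a+2$. Choose $v_1,\dots,v_{a+1}\in\mathcal A$ so that $\mathcal B=\mathrm{span}\{\mathbf 1,v_1,\dots,v_{a+1}\}$ satisfies

$$\mathcal B+\mathcal T_{\theta_0}=\mathcal A,\qquad \dim\mathcal B|_S=\min(a+2,\dim\mathcal A|_S)\quad\text{for all }S\ne\emptyset.\tag{8}$$

Each of these finitely many conditions holds on a nonempty Zariski-open set of choices, so they can be met together.

By the first condition, $M$ meets $\mathcal B$ transversally in $\mathcal A$. Near $0$ the intersection is a manifold of dimension

$$(d+1)+(a+2)-(a+d+1)=2.$$

The fibres of $P$ are lines, so $P(M\cap\mathcal B)$ is an infinite subset of $\mathcal B^0$. Each of its points $u$ satisfies $p_{\theta_0}\odot e^u\in\mathcal L$. Lemma 5 gives a support $I$ with $\dim\mathcal B|_I<a+2$, and Eq. (8) finishes the proof. □

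The vanishing tokens lose probability dimensions, but they may lose just as much rank, leaving $b$ unchanged. The second lemma handles this case. Its final step follows Nagaoka (2017).

**Lemma 7 (A free logit direction).** *Consider a regular untied student. Suppose a nonzero $x\in\mathcal L$ vanishes on a nonempty set $J$ with $b_J=b$. Then $\mathcal A$ contains a standard basis vector.*

*Proof.* For distinct $i,j$ in the support of $x$, the set $\{\theta:x_i/p_{\theta,i}=x_j/p_{\theta,j}\}$ is closed. It has empty interior because the student is untied. Choose $\theta_0$ outside these finitely many sets, and put $p=p_{\theta_0}$ and $y=x/p$. The nonzero entries of $y$ are then distinct.

Let $\mathcal K=\{w\in\mathcal L:w|_J=0\}$. Its dimension is

$$(d+1+b)-(d_J+1+b_J)=d-d_J.$$

On the manifold $p\odot e^M$, projection onto $J$ has constant rank $d_J+1$. Its fibre through $p$ is therefore a manifold of dimension $d-d_J$. This fibre lies in $p+\mathcal K$, which has the same dimension, so it contains a neighbourhood of $p$ in $p+\mathcal K$.

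In particular, $p+sx\in p\odot e^M$ for small $|s|$, and so

$$\log(\mathbf 1+sy)\in M\subseteq\mathcal A.$$

Taking Taylor coefficients in $s$ shows that every entrywise power of $y$ lies in $\mathcal A$. Choose $i$ with $y_i\ne0$, and a polynomial equal to $1$ at $y_i$ and to $0$ at every other entry of $y$. Applying it entrywise gives $e_i\in\mathcal A$. □

*Proof of Theorem 2, part 1.* Only Eq. (2) remains. For $a,b\ge-1$ put $N(a,b)=\binom{a+b+2}{a+1}$. This is a positive integer, nondecreasing in each argument, and

$$N(a,b)=N(a-1,b)+N(a,b-1)\qquad(a,b\ge0).\tag{9}$$

In particular, $N$ is strictly increasing in $a$ when $b\ge0$. We must show that

$$V-d+1\le N(a,b).\tag{10}$$

Shrinking $\Theta$ cannot enlarge either cache, so we may assume the student is regular. Restrictions to token sets are again regular and untied. We induct on $V$. For $V=1$ we have $d=a=b=0$, and both sides equal $2$.

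Let $V\ge2$, and take $x$ and $I$ from Lemma 6. Since $\dim\mathcal A|_I<\dim\mathcal A$, the complement $J$ of $I$ is nonempty.

*Case 1: $b_J\le b-1$.* By Eq. (7) and induction,

$$|J|-d+1\le|J|-d_J+1\le N(a,b-1).$$

We claim that $|I|\le N(a-1,b)$. This is clear if $|I|=1$. Otherwise $d_I\ge1$ and

$$a_I=\dim\mathcal A|_I-d_I-1\le a-d_I.$$

Induction and strict monotonicity then give

$$|I|\le d_I-1+N(a-d_I,b)\le N(a-1,b).$$

Adding the bounds for $I$ and $J$ and using Eq. (9) proves Eq. (10).

*Case 2: $b_J=b$.* Lemma 7 gives $e_i\in\mathcal A$ for some $i$. Let $S$ consist of all other tokens. Then $\dim\mathcal A|_S=\dim\mathcal A-1$, and $d_S$ is $d-1$ or $d$.

If $d_S=d-1$, then $a_S=a$, and induction gives

$$V-d+1=|S|-d_S+1\le N(a,b).$$

If $d_S=d$, then $a_S=a-1$, and induction gives

$$V-d+1\le1+N(a-1,b)\le N(a,b).\qquad\square$$

### A.4 EVERY ADMISSIBLE PAIR OCCURS

*Proof of Theorem 2, part 2.* Put $r=k_{\mathrm F}-d+1$, $m=k_{\mathrm R}-d+1$ and $V'=V-d+1$. The hypotheses say that $r,m\ge1$ and

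$$\max(r,m)+1\le V'\le\binom{r+m}{m}.$$

We select $V'$ tokens from Eq. (3). Start with the chain

$$n^{(0)}=0,\qquad n^{(k)}=n^{(k-1)}+e_{\min(k,r)}\quad(1\le k\le m).$$

If $r>m$, add $e_{m+1},\dots,e_r$. This uses $\max(r,m)+1$ tokens. Choose the rest arbitrarily.

The chain supplies a polynomial of each degree from $0$ to $m$, so $\dim\mathcal L=m+1$. The chosen indices include $0$ and span $\mathbb R^r$. The functions $1,h_1,\dots,h_r$ are linearly independent, because the derivatives $dh_j/dt=j/(1+jt)$ have distinct poles. Hence $\dim\mathcal A=r+1$. Distinct indices give non-proportional polynomials, so the student is untied, and it has rank one.

Now append $d-1$ tokens, each with a new parameter as its logit. This replaces each of $\mathcal A,\mathcal L,\mathcal T_\theta$ by its direct sum with $\mathbb R^{d-1}$ and introduces no ties. The result has the required quadruple. □

### A.5 GENERAL POSITION AND LOCAL TIES

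**Small caches in general position.** Let $V>d$ and $r=\lfloor d\log_2V\rfloor+1$. The affine hull of at most $d$ points contains at most $2^{d-1}$ points of $\{0,1\}^r$, since it projects injectively onto some $d-1$ coordinates. Also

$$\binom Vd2^{d-1}\le V^d<2^r.$$

We can therefore greedily choose $V$ points $n\in\{0,1\}^r$ with any $d+1$ affinely independent. For generic $c_1,\dots,c_r\in\mathbb R^d$ and small $\theta\in\mathbb R^d$, set

$$z_n=\sum_jn_j\log(1+c_j^\top\theta).$$

The Jacobian rows at $0$ are $\sum_jn_jc_j$, and any $d+1$ of them are affinely independent. Each $e^{z_n}$ is a polynomial of degree at most $r$ in $d$ variables. Thus $k_{\mathrm F}\le r$ and $k_{\mathrm R}<\binom{r+d}{d}$. We do not claim that these sizes are optimal under general position.

**Why ties are excluded on every open set.** For non-analytic students, Eq. (2) can fail if logit differences are only assumed nonconstant. Let $\phi$ be smooth, zero on $(-\infty,0]$ and positive elsewhere. Use parameters $\tau,s_0,\dots,s_d$ and put $t=1+\phi(\tau)$. For $0\le j\le d$ and $\epsilon\in\{0,1\}$, give token $(j,\epsilon)$ the unnormalized probability

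$$e^{\phi(-\tau)s_j}(1+jt)\,t^\epsilon.$$

This student has rank $d$, with $k_{\mathrm F}=d+1$ and $k_{\mathrm R}\le d+2$. Its $2d+2$ tokens exceed the resulting bound $d+9$ once $d\ge8$. Proposition 3 still applies to it.

### A.6 THE GENERIC TRADE-OFF

We use the following case of Ax (1971, Theorem 3). Let $y_1,\dots,y_n$ be real-analytic functions on a connected open set, linearly independent over $\mathbb Q$ modulo constants. Then

$$\mathrm{trdeg}_{\mathbb R}\,\mathbb R(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+\max_\theta\mathrm{rank}\,J_y(\theta).$$

*Proof of Theorem 4, part 1.* Under (G1), apply this to $y_i=z_i-z_V$ for $i<V$. The right side is $V-1+d$. Modulo constants, the $y_i$ span $k_{\mathrm F}$ dimensions over $\mathbb R$, and the $e^{y_i}$ span $k_{\mathrm R}$. The left side is therefore at most $k_{\mathrm F}+k_{\mathrm R}$.

Under (G2), the spanning condition holds on an open set. Points of rank $d$ are dense by analyticity, so choose $\theta$ with both properties. For parameter derivatives $\partial_i,\partial_j$,

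$$\partial_iz\odot\partial_jz=\frac{\partial_i\partial_je^z}{e^z}-\partial_i\partial_jz\ \in\ p_\theta^{-1}\odot\mathcal L+\mathcal A.$$

Products with $\mathbf 1$ lie in $\mathcal T_\theta\subseteq\mathcal A$, so the two spaces on the right together span $\mathbb R^V$. Both contain $\mathcal T_\theta$, by Eq. (6). Hence $(k_{\mathrm R}+1)+(k_{\mathrm F}+1)\ge V+d+1$. □

*Proof of part 2.* Both conditions pass to restrictions. Since $\dim\mathcal U|_S\ge\dim\mathcal L|_S-1$, part 1 gives

$$\dim\mathcal A|_S+\dim\mathcal U|_S\ge|S|\qquad\text{for every }S.$$

The matroid partition theorem (Edmonds & Fulkerson, 1965) says that if two matroid rank functions satisfy this inequality, the ground set splits into an independent set of each. So the tokens split as $I\sqcup J$ with $\mathcal A|_I=\mathbb R^I$ and $\mathcal U|_J=\mathbb R^J$.

Choose vectors of $\mathcal A$ and $\mathcal U$ that restrict to the standard bases on $I$ and $J$. Multiply the latter entrywise by the vector $w$ equal to $\varepsilon$ on $I$ and $1$ on $J$. Together they are the columns of a matrix

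$$\begin{pmatrix}\mathrm{Id}&\varepsilon X\\Y&\mathrm{Id}\end{pmatrix},$$

which is invertible for small $\varepsilon>0$. At the target $q\propto1/w$ we thus have $\mathcal A+q^{-1}\odot\mathcal U=\mathbb R^V$.

A sum-zero vector in the kernel of the differential of $q\mapsto(B^\top q,C^\top\log q)$ is orthogonal to this sum, and so is zero. The map is therefore injective near $q$. By the criteria in Appendix A.1, distinct nearby targets differ in at least one of their two gradient fields. A cache sufficient for both losses is injective there, and invariance of domain gives $k\ge V-1$. □

*Proof of part 3.* We intersect an exponential family with a mixture family, as in the mixed coordinates of Amari & Nagaoka (2000). Write

$$\mathbb R^V=\mathcal T\oplus\mathcal E\oplus\mathcal E',\qquad \dim\mathcal E=k_{\mathrm F}-d,\quad\dim\mathcal E'=k_{\mathrm R}-d,$$

and let $\pi$ be the associated projection onto $\mathcal E$.

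Consider the equation $\pi(e^{\theta+\varphi})=0$ for $\theta\in\mathcal T$ and $\varphi\in\mathcal E$. It holds at the origin because $\mathbf 1\in\mathcal T$. There its derivative is the identity in $\varphi$ and zero in $\theta$. The analytic implicit function theorem gives a solution $\varphi(\theta)$ on a small ball, with $\varphi(0)=0$ and $D\varphi(0)=0$.

Set $z_\theta=\log p+\theta+\varphi(\theta)$. Then $p_0=p$, $\mathcal T_0=\mathcal T$, and

$$\mathcal A\subseteq\mathcal T\oplus\mathcal E,\qquad \mathcal L\subseteq p\odot(\mathcal T\oplus\mathcal E').$$

The cache sizes are thus at most the prescribed values. By Eq. (6), $\mathcal T_\theta$ lies in both $\mathcal T\oplus\mathcal E$ and $(p/p_\theta)\odot(\mathcal T\oplus\mathcal E')$. These spaces remain transverse for small $\theta$, with intersection of dimension $d+1$, so the rank is $d$.

The hypothesis on $\mathcal T$ implies (G1) or (G2). Part 1 then forces both cache sizes to equal their prescribed values. □
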